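# Universal Causal Embedding of Non-Invertible Maps and the Least State Dimension It Requires

Claude

*Autonomous unpublished manuscript*

This article has three aims: (i) to construct one finite-dimensional driven system that causally embeds every algebraic map of the $d$-dimensional cube having $k$ real parameters, whatever its degree or entropy; (ii) to show that the same system serves almost every Lipschitz family of maps; and (iii) to prove that the least state dimension for which (i) is possible is exactly $d+k+1$.

## 1 Detailed Motivation

Manjunath and de Clercq [1], building on [2], use the states of a fixed driven system as observables of the inverse limit of an unknown map $T$. They call these observables universal because they are chosen without reference to $T$. Their Causal Embedding Theorem gives a conjugacy when $T$ is a homeomorphism, and a semi-conjugacy otherwise.

The two cases make very different demands on memory. For a homeomorphism, the latest input determines the whole past. For a non-invertible map, the state must record every choice of inverse branch, however remote. It must do so continuously, while forgetting its own initial condition and without knowing $T$. We therefore ask: *how large must the state space be for one set of universal observables to be faithful to a whole class of non-invertible maps?*

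The embedding theorems for reservoirs that we know concern invertible sources. They include the results of Grigoryeva, Hart and Ortega [5] for linear reservoirs, of Hart [6] for generic reservoirs, and of Álvarez-López, Ortega and Rossmannek [7] for flows and fixed reservoirs. The analysis of causal embedding in [8] also assumes invertibility. Delay reconstruction [3, 4] has versions for non-invertible maps [9], but a finite window cannot separate histories that merged before the window began. A standard count, recalled in Section 4, even suggests that the state dimension must grow with the entropy of $T$.

We show that entropy is no obstruction, and that what matters is the number of real constants in $T$:

> The least covering dimension of a driven system that causally embeds all algebraic maps of $[0,1]^d$ with $k$ parameters is $d+k+1$.

The upper bound (Theorem 3) needs no genericity, no condition on periodic points and no continuity of $T$. For instance, one two-dimensional system embeds the inverse limits of the logistic and Pomeau–Manneville maps used in [1], and of every polynomial interval map with rational coefficients. The lower bound (Theorem 5) holds for arbitrary continuous driven systems. It also shows that the remark after Definition 3 of [1], which extends causal embedding to all dynamical systems, cannot hold with a finite-dimensional state space.

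Several ingredients are classical. Using $n+1$ coordinates so that at least one is good at each point is the Kolmogorov–Ostrand device [10]. Embeddings of an $n$-dimensional compactum in a product of $n+1$ dendrites go back to Nagata and Bowers [11]; see also Sternfeld [12]. Our embedding must in addition be computed recursively, on a set that is dense in the space of histories. State-affine systems, and transcendence degree as a measure of dimension, appear in Sontag's realization theory [15]. We also use Mycielski's theorem on independent sets [13], the perturbation method of [4], and Walsh's approach to the homological codimension of fibres [14].

## 2 Preliminaries

Let $I=[0,1]$ and $U=I^d$. A *history* is a sequence $\mathbf u=(\ldots,u_{-2},u_{-1})$ in $U$, and its *scalar entries* are the coordinates of the $u_{-j}$. Histories form the compact product space $\overleftarrow U$. We write $\mathbf uv$ for $\mathbf u$ followed by $v\in U$, and $r\mathbf u$ for $\mathbf u$ with its last term removed. The symbol $\dim$ denotes covering dimension.

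A *driven system* is a continuous map $g:U\times X\to X$, where $X$ is a compact metric space. It has the *unique solution property* (USP) if each bi-infinite input admits exactly one bi-infinite solution of $x_{n+1}=g(u_n,x_n)$. In that case $x_0=h(\mathbf u)$ for a continuous map $h:\overleftarrow U\to X$, the universal semi-conjugacy, and
$$h(\mathbf uv)=g(v,h(\mathbf u)) \tag{1}$$
by [1, Theorem 2]. Put $H_2(\mathbf u)=(h(r\mathbf u),h(\mathbf u))$.

For $T:U\to\mathbb R^d$, let $\widehat U_T$ be the set of histories with $Tu_{-j-1}=u_{-j}$ for all $j\ge1$. We call its elements the *histories of $T$*. As in [1], a system with the USP *causally embeds* $T$ if $H_2$ is a topological embedding of $\widehat U_T$. We shall obtain a stronger property.

**Definition 1.** A driven system with the USP *retains* a history $\mathbf u$ if $h^{-1}(h(\mathbf u))=\{\mathbf u\}$.

**Lemma 1.** *If $g$ retains every element of $Z\subset\overleftarrow U$, then $h$ and $H_2$ embed $Z$.*

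**Proof.** Both maps are continuous and injective on $Z$. Suppose $h(\mathbf u^n)\to h(\mathbf u)$ with $\mathbf u\in Z$. Every limit point of $(\mathbf u^n)$ has the same image as $\mathbf u$, and so equals $\mathbf u$. By compactness of $\overleftarrow U$, $\mathbf u^n\to\mathbf u$. ■

**Definition 2.** A map $T:U\to U$ is *algebraic with $k$ parameters* if there is a field $\mathbb F\subset\mathbb R$, of transcendence degree at most $k$ over $\mathbb Q$, such that for every $u\in U$ the coordinates of $Tu$ are algebraic over $\mathbb F(u)$. We denote the class of these maps by $\mathcal A(d,k)$.

The field may depend on $T$. Thus $\mathcal A(d,k)$ contains every piecewise polynomial, piecewise rational or semialgebraic map that can be written with rational numbers and $k$ further real constants. The degree and the number of pieces are unrestricted.

## 3 A Driven System on a Dendrite

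We first build a one-dimensional system that loses information only when the input falls in a prescribed set. Call $K\subset I$ *ample* if every nondegenerate subinterval of $I$ contains a Cantor subset of $K$.

**Lemma 2.** *Let $K$ be ample and let $C\subset K$ be nonempty and compact. There are a compact set $C'$ with $C\subset C'\subset K$ and a continuous $\phi:I\to I$ such that $\phi^{-1}(0)=C$ and $\phi$ is locally constant on $I\setminus C'$.*

**Proof.** For $n\ge1$ put
$$A_n=\{t:\operatorname{dist}(t,C)\le2^{-n-1}\},\qquad B_n=\{t:\operatorname{dist}(t,C)\ge2^{-n}\}.$$
These disjoint closed sets have finitely many components. Set $\chi_n=0$ on $A_n$ and $\chi_n=1$ on $B_n$. On a complementary interval joining $A_n$ to $B_n$, extend $\chi_n$ by a monotone Cantor staircase carried by a Cantor subset of $K$. On the other complementary intervals, extend it continuously by a constant.

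Then $\chi_n$ is locally constant outside a compact set $W_n\subset K$ lying within $2^{-n}$ of $C$. Take $\phi=\sum_n2^{-n}\chi_n$ and $C'=C\cup\bigcup_nW_n$, which is compact. Near a point outside $C$, all but finitely many $\chi_n$ are identically $1$. The assertions follow. ■

A metric continuum is a *dendrite* if and only if any two of its points are separated by a third [16, Theorem 10.2]. A dendrite has dimension at most one, embeds in the plane, and is an absolute retract [16, 17].

**Theorem 1. (Dendrite Theorem.)** *Let $K$ be ample. There is a driven system with input space $I$ that has the USP, has a dendrite as its state space, and retains every history with no entry in $K$.*

**Proof.** Apply Lemma 2 repeatedly, adding finitely many points of $K$ at each stage. This gives compact sets $C_1\subset C_2\subset\cdots\subset K$ and continuous functions $\phi_m:I\to I$ such that:

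- the components of $I\setminus C_m$ have length at most $2^{-m}$;
- $\phi_m^{-1}(0)=C_m$;
- $\phi_m$ is constant on each component of $I\setminus C_{m+1}$.

A *box of level $m$* is a set
$$O=\{\mathbf u:u_{-j}\in J_j\text{ for }1\le j\le m\},$$
where $J_j$ is a component of $I\setminus C_{m+1-j}$. Define
$$h_O(\mathbf u)=\prod_{j=1}^m(1_{J_j}\phi_{m+1-j})(u_{-j}).$$
This function is continuous and is positive exactly on $O$. The only box of level $0$ is $\overleftarrow I$, and its function is $1$.

There are countably many boxes, and distinct boxes of the same level are disjoint. Each box of level $m+1$ lies in a box $O$ of level $m$, and $h_O$ is constant on it by the choice of the $\phi_m$. Consequently
$$\text{each }h_O\text{ is constant on every box of higher level than }O. \tag{2}$$

Let $h=(h_O)_O$ and let $X=h(\overleftarrow I)$, a continuum in the Hilbert cube. For $O$ of level $m\ge1$, let $O^-$ be the box of level $m-1$ given by $J_2,\ldots,J_m$, and put
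$$g(v,x)_O=(1_{J_1}\phi_m)(v)\,x_{O^-}.$$
The coordinate of level $0$ is kept equal to $1$. Then $g$ is continuous and satisfies (1), so it maps $I\times X$ into $X$. Along any solution, a coordinate of level $m$ is determined by the last $m$ inputs. Hence $g$ has the USP, with universal semi-conjugacy $h$.

A history $\mathbf u$ with no entry in $K$ lies in a box of every level, and these boxes shrink to $\{\mathbf u\}$. A history with the same image lies in the same boxes. Thus $\mathbf u$ is retained.

Finally, let $x,x'\in X$ differ in the coordinate $O$, of level $m$. By (2), $h_O$ takes only countably many values on boxes of higher level. Choose $t$ strictly between $x_O$ and $x'_O$ and different from these values. A history with $h_O(\mathbf u)=t$ lies in $O$ and in no box of higher level. Its coordinates of level below $m$ are determined by (2), and its other coordinates, apart from $h_O$, vanish. Therefore $\{\xi\in X:\xi_O=t\}$ is a single point, and it separates $x$ from $x'$. So $X$ is a dendrite. ■

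## 4 Thin Sets and the Universal Causal Embedding Theorem

We now run several dendrite systems in parallel, with their sets $K$ placed so that no relevant history meets all of them.

**Definition 3.** A set $Z\subset\overleftarrow U$ is *$D$-thin* if its projection onto any $D+1$ distinct scalar positions is meagre in $I^{D+1}$.

Countable unions of $D$-thin sets are $D$-thin. We use Mycielski's theorem [13] in the following form. Given a meagre set $M\subset I^{n}$, there is a dense set $K\subset I$, a countable union of Cantor sets, such that no $n$-tuple of pairwise distinct points of $K$ belongs to $M$.

**Theorem 2. (Retention Theorem.)** *If $Z\subset\overleftarrow U$ is $D$-thin, there is a driven system with the USP, on a product of $D+1$ dendrites, that retains every element of $Z$.*

**Proof.** Let $M\subset I^{D+1}$ be the union of the projections of $Z$ onto all ordered $(D+1)$-tuples of distinct scalar positions. This set is meagre. Take $K$ from Mycielski's theorem, and note that $K$ is ample.

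Enumerate the pairs $(i,J)$, where $0\le i\le D$ and $J\subset I$ is an open interval with rational endpoints. For each pair in turn, choose a Cantor set in $K\cap J$ that is disjoint from the finitely many already chosen. By passing to a Cantor subset, we may assume that it has upper box dimension zero; this is needed only in Section 5. Let $K_i$ be the union of the sets chosen for the index $i$. Then $K_0,\ldots,K_D$ are disjoint and ample.

Let $g_i$ be the system of Theorem 1 for $K_i$. On receiving $u\in I^d$, feed the $d$ coordinates of $u$ in order to every $g_i$. This defines a driven system $g$ on the product of the dendrites. It has the USP, since each state coordinate is determined by finitely many past inputs. By Theorem 1,
$$g\text{ retains every history whose scalar entries miss at least one }K_i. \tag{3}$$
A history in $Z$ that met every $K_i$ would give a tuple in $M$ of distinct points of $K$, which is impossible. ■

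**Theorem 3. (Universal Causal Embedding Theorem.)** *For every $d\ge1$ and $k\ge0$ there is a driven system with the USP and $\dim X\le d+k+1$ that retains every history of every map in $\mathcal A(d,k)$. In particular, it causally embeds all these maps.*

*The system can be chosen so that the same also holds for all members of countably many prescribed Lipschitz families $I^k\times U\to\mathbb R^d$, $(s,u)\mapsto T_s(u)$, and, when $d=1$, for countably many prescribed continuous self-maps of $I$.*

**Proof.** Put $D=d+k$. By Theorem 2 and Lemma 1, it suffices to check that the histories concerned form a $D$-thin set.

Let $\mathbf u$ be a history of $T\in\mathcal A(d,k)$. The coordinates of $u_{-n},\ldots,u_{-1}$ are algebraic over $\mathbb F(u_{-n})$, which has transcendence degree at most $D$. So any $D+1$ scalar entries satisfy a nonzero polynomial equation with integer coefficients. The zero sets of these countably many polynomials form a meagre set that does not depend on $T$.

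For a Lipschitz family, any $D+1$ scalar entries are given by a Lipschitz function of $(s,u_{-n})$, for some $n$, on a compact subset of $\mathbb R^D$. They therefore lie in a compact null subset of $I^{D+1}$. For a continuous interval map, any two entries, taken in time order, lie on the graph of an iterate, which is nowhere dense. ■

Two modifications may be useful. The product of $D+1$ dendrites can be regarded as a retract of $I^{2D+2}$, say under $\rho$. The system $g(u,\rho(x))$ on this cube has the same solutions as $g$. Hence $2(d+k+1)$ real state variables suffice, and they give a finite faithful representation, in the sense of [1], of every inverse-limit system in Theorem 3. Also, the system $(u,(v,x))\mapsto(u,g(u,x))$ on $U\times X$ keeps all these embedding properties and is SI-invertible, that is, injective in $u$ for each state. This costs $d$ further dimensions.

Familiar networks cannot replace the dendrites. Suppose that $d=1$, $X\subset\mathbb R^N$ and $|g(u,x)-g(u,y)|\ge\kappa|x-y|$ for some $\kappa\in(0,1)$. This holds for the network in [1, equation (3)] with leak rate one and an invertible scaled reservoir matrix. Let $T\in\mathcal A(1,0)$ be continuous and map each of $M$ disjoint closed intervals onto $I$.

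If $H_2$ is injective on $\widehat U_T$, compactness gives $\delta>0$ such that $|h(\mathbf u)-h(\mathbf v)|\ge\delta$ for histories of $T$ whose last terms lie in different intervals and have the same image. The $M^n$ backward itineraries of a point then give states that are $\kappa^n\delta$-separated. This forces $M\le\kappa^{-N}$, so such a network fails once $M$ is large.

## 5 Almost Every Family and Scalar Observations as Inputs

In Theorem 3, the Lipschitz families were named before the driven system was built. If we accept an almost-everywhere conclusion, the system may be fixed first. By a *random perturbation* we mean a function
$$p(u)=\sum_\alpha c_\alpha u^\alpha/\alpha!,$$
where $\alpha$ runs over multi-indices and the components of the $c_\alpha$ are independent and uniform in $[-\epsilon,\epsilon]$. The following lemma is of the kind used in [4].

**Lemma 3.** *Let $S$ be a bounded subset of a Euclidean space, of Hausdorff dimension less than $n$. Let the surjective linear maps $A(s):\mathbb R^q\to\mathbb R^n$ and the vectors $b(s)\in\mathbb R^n$ be Lipschitz in $s\in S$. For almost every $c\in\mathbb R^q$, the equation $A(s)c=b(s)$ has no solution $s\in S$.*

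**Proof.** Split $S$ into countably many pieces, on each of which a fixed $n\times n$ minor of $A$ is bounded away from zero. Fix the other $q-n$ coordinates of $c$. The equation expresses the remaining $n$ as a Lipschitz function of $s$, whose image is null. Apply Fubini's theorem. ■

**Theorem 4.** *Let $g$ be any system constructed in the proof of Theorem 2.*

*(i) Suppose $D=d+k$, and let $(s,u)\mapsto T_s(u)$ be a Lipschitz map $I^k\times U\to\mathbb R^d$. With probability one, $g$ retains every history of $T_s+p$ for every $s\in I^k$.*

*(ii) Suppose $d=1$. Let $W\subset\mathbb R^\ell$ be compact, of Hausdorff dimension less than $D+1$, and let $T:W\to W$ and $\theta_0:W\to(0,1)$ be Lipschitz. Take $\epsilon$ so small that $\theta=\theta_0+p$ always has values in $I$. With probability one, $g$ retains every element of*
$$\Theta(\widehat W_T)=\{(\ldots,\theta(w_{-2}),\theta(w_{-1})):Tw_{-j-1}=w_{-j}\}.$$

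**Proof.** By (3), it suffices to exclude histories that meet every $K_i$. Each $K_i$ is a countable union of sets of upper box dimension zero, so taking a product with $K_i$ does not raise Hausdorff dimension.

(i) Suppose an orbit segment of $T_s+p$ meets every $K_i$. Cut it just before its first repeated point, if there is one; no new points occur after a repetition. We obtain distinct points $u_0,\ldots,u_n\in U$ whose coordinates meet every $K_i$, with
$$p(u_j)=u_{j+1}-T_s(u_j),\qquad 0\le j<n. \tag{4}$$
Here $n\ge1$, because $D+1>d$. Fix $n$ and, for each $i$, a position at which $K_i$ is met. There are countably many such choices. The possible tuples $(s,u_0,\ldots,u_n)$ lie in a set of Hausdorff dimension at most
$$k+(n+1)d-(D+1)=nd-1.$$
Condition on the coefficients of $p$ of degree at least $n$. Then (4) is a system of $nd$ affine equations in the remaining coefficients. It has full rank, since polynomials of degree below $n$ interpolate arbitrary values at $n$ distinct points. By Lemma 3, almost surely it has no solution.

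(ii) A history meeting every $K_i$ gives $w\in W$, integers $n_i\ge0$ and $t_i\in K_i$ such that
$$p(T^{n_i}w)=t_i-\theta_0(T^{n_i}w),\qquad 0\le i\le D.$$
The points $T^{n_i}w$ are distinct because the $t_i$ are. Fix the $n_i$. The possible tuples $(w,t_0,\ldots,t_D)$ lie in a set of Hausdorff dimension less than $D+1$. Condition on the coefficients of degree above $D$ and apply Lemma 3 again. ■

Whether $H_2$ embeds $\Theta(\widehat W_T)$ is the point left open in the discussion of Conjecture 1 of [1]. Part (ii) settles it, for almost every observation, for the systems constructed here. One system of dimension at most $m+1$ works for all smooth maps of all compact $m$-manifolds.

## 6 Codimension of Fibres and the Least Dimension

The lower bound comes from slicing a large fibre of $h$ one input at a time. We first make "large" precise.

Let $P=P_1\times P_2\times\cdots$ be a finite or countable product of nondegenerate compact intervals; the empty product is a point. We use singular homology with coefficients in $\mathbb Z/2$. For a locally closed set $A\subset P$, put
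$$L_i(A)=H_i(V,V\setminus A),$$
where $V$ is an open set in which $A$ is closed. By excision, the choice of $V$ is immaterial.

For closed $F\subset P$, let $\operatorname{codim}F$ be the least $i$ such that $L_i(A)\ne0$ for some locally closed $A\subset F$, and $\infty$ if there is none. Thus $\operatorname{codim}P=0$, and a set of finite codimension is nonempty. Lemmas 4 and 5 are standard in this subject (compare [14]); we include the short proofs.

**Lemma 4.** *If $L_i(A)\ne0$, then $A$ has a nonempty relatively closed subset $B$ such that:*

*(a) $L_i(B')\ne0$ for every nonempty relatively open $B'\subset B$;*

*(b) $L_{i+1}(B_1\cap B_2)\ne0$ whenever $B$ is the union of two proper relatively closed subsets $B_1,B_2$.*

**Proof.** Take a nonzero class in $H_i(V,V\setminus A)$. Consider the relatively closed sets $B\subset A$ for which its image in $H_i(V,V\setminus B)$ is nonzero. Singular chains have compact support, so this family is closed under nested intersections. Take a minimal member $B$, by Zorn's lemma. The sequence of a triple and the Mayer–Vietoris sequence give exact sequences
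$$L_i(B')\to L_i(B)\to L_i(B\setminus B'),$$
$$L_{i+1}(B_1\cap B_2)\to L_i(B)\to L_i(B_1)\oplus L_i(B_2).$$
In each, the class is nonzero in the middle and vanishes on the right by minimality. So the group on the left is nonzero. ■

We call such a set $B$ a *carrier of degree $i$*.

**Lemma 5.** *If $f:P\to X$ is continuous and $\dim X\le N$, some fibre of $f$ has codimension at most $N$.*

**Proof.** We show by induction on $n$ that, if $L_i(A)\ne0$ and $\dim f(A)\le n$, some fibre has codimension at most $i+n$. Take a carrier $B\subset A$ of degree $i$. If $f$ is constant on $B$, we are done.

Otherwise, choose a nonempty open subset $O$ of $f(B)$ that is not dense and whose boundary has dimension at most $n-1$. Lemma 4(b), applied to $B\cap f^{-1}(\overline O)$ and $B\setminus f^{-1}(O)$, gives $L_{i+1}(B\cap f^{-1}(\partial O))\ne0$. This is impossible for $n=0$, and for $n>0$ the induction hypothesis applies. Finally, take $A=P$ and $i=0$. ■

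For a finite word $w$, let $F_w=\{y:(w,y)\in F\}$. Its codimension is measured in the product of the remaining factors.

**Lemma 6.** *If $\operatorname{codim}F\le c$, then at least one of the following holds:*

*(a) $\operatorname{codim}F_t\le c-1$ for some $t\in P_1$;*

*(b) $\operatorname{codim}F_t\le c$ for every $t$ in a nondegenerate subinterval of $P_1$.*

**Proof.** By the Künneth formula, $L_i(\{t\}\times A')$ is isomorphic to $L_{i-1}(A')$ when $t$ is interior to $P_1$, and vanishes when $t$ is an endpoint. Take a carrier $B\subset F$ of degree $i\le c$. If the first coordinate is constant on $B$, we obtain (a).

Otherwise, let $t$ lie strictly between two of its values. Splitting $B$ by $y_1\le t$ and $y_1\ge t$ gives $L_{i+1}(B\cap\{y_1=t\})\ne0$. Hence (b) holds. ■

**Theorem 5. (Least Dimension Theorem.)** *Let $g$ have the USP and $\dim X\le d+k$. Then there is a continuous surjection $T\in\mathcal A(d,k)$ that $g$ does not causally embed. Consequently, the dimension $d+k+1$ in Theorem 3 is the least possible.*

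**Proof.** Put $N=d+k$ and $P=I^{\mathbb N}$. Divide $y\in P$ into consecutive blocks $y^{(1)},y^{(2)},\ldots$ of length $d$. Define a history $\iota(y)$ by
$$\iota(y)_{-j}=3^{-j-1}\big((1,\ldots,1)+y^{(j)}\big). \tag{5}$$
Terms with different $j$ lie in disjoint cubes inside $(0,1/2)^d$. By Lemma 5, some fibre $F$ of $h\circ\iota$ has codimension at most $N$.

We shall choose two points of $F$ letter by letter. At most $N$ letters will be imposed by the fibre. We arrange that the orbit itself carries up to $d$ of these numbers, so that $T$ needs at most $k$ of them as parameters.

*A rule for choosing letters.* Each letter of a word is labelled *forced* or *free*. Forced letters are unrestricted. We keep a list $b_1,\ldots,b_\rho$ with $\rho\le d$, initially empty. Within a block, the $i$-th free letter must lie in $b_i+\mathbb Q$ if $i\le\rho$, and in $\mathbb Q$ otherwise. When the block is complete, we discard each $b_i$ for which there was no $i$-th free letter. We then append the forced letters of the block to the list.

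A block with $f$ forced letters changes the length of the list from $\rho$ to $\min(\rho+f,d)$. Therefore complete blocks containing $e$ forced letters in all cause $\max(e-d,0)$ discards. Also, each letter of a completed block is rational or is congruent modulo $\mathbb Q$ to a member of the updated list. It follows that
$$\text{modulo }\mathbb Q,\text{ each letter of }y^{(j)}\text{ is zero, a discarded number, or a letter of }y^{(j+1)}. \tag{6}$$

*Two histories with the same state.* Call a labelled word $w$ *admissible* if it obeys the rule and $\operatorname{codim}F_w\le N-e(w)$, where $e(w)$ counts its forced letters. The empty word is admissible, and every admissible word has $e(w)\le N$. Choose an admissible word with $e(w)$ maximal.

Apply Lemma 6, with $c=N-e(w)$, to the slice of this word or of any admissible extension. Alternative (a) would allow another forced letter, so (b) holds. The rule permits a dense set of free letters, so infinitely many admissible next letters are available.

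We may therefore complete $w$ by free letters to $m$ whole blocks, and then continue it by free letters to two sequences $y,y'$ that differ at every later position. All their finite prefixes have nonempty slices and $F$ is closed, so $y,y'\in F$. No number is discarded after block $m$. Hence the discarded numbers, of which there are at most $N-d=k$, are common to the two sequences. Let $\mathbb F$ be the field they generate.

Put $\mathbf u=\iota(y)$ and $\mathbf u'=\iota(y')$. Then $h(\mathbf u)=h(\mathbf u')$, and $u_{-j}=u'_{-j}$ exactly when $j\le m$.

*The map.* Set $u_0=u'_0=(1/2,\ldots,1/2)$. Each point $a=u_{-j}$ or $a=u'_{-j}$, with $j\ge1$, has an unambiguous successor $a^+$, because the two histories never separate after meeting. By (5) and (6), there is an affine map $A_a$ with coefficients in $\mathbb F$ such that $A_a(a)=a^+$. For $j=1$ we take a constant map.

Choose pairwise disjoint closed cubes $Q_a\subset(0,1/2)^d$ with rational vertices and $a\in\operatorname{int}Q_a$. Make them so small that $A_a(Q_a)\subset U$ and that $Q_a$ and $A_a(Q_a)$ have diameter at most $3^{-j}$. Choose continuous piecewise polynomial functions $\beta_a:U\to I$ with rational coefficients, supported in $Q_a$ and satisfying $\beta_a(a)=1$. Let $T_0$ apply the tent map $t\mapsto1-|2t-1|$ to each coordinate, and define
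$$T=T_0+\sum_a\beta_a\,(A_a-T_0).$$

This map sends $U$ into $U$. The cubes $Q_a$ and their images accumulate only at $0$, so $T$ is continuous. It is onto, because it agrees with $T_0$ on $[1/2,1]^d$. Since $Tu\in\mathbb F(u)^d$ for every $u$, it belongs to $\mathcal A(d,k)$.

Finally, $\mathbf uu_0$ and $\mathbf u'u_0$ are distinct histories of $T$. By (1), they have the same image under $H_2$. ■

## 7 Maps with Finitely Many Pieces

The map in Theorem 5 has countably many polynomial pieces. We show that linear growth in $k$ is already forced by interval maps with finitely many affine pieces and trivial dynamics.

**Lemma 7.** *Let $P$ be an infinite product whose factors are eventually equal, and let $F\subset P$ be closed with $\operatorname{codim}F\le c$. Then $F$ contains eventually constant sequences $y,y'$, with at most $2c$ irrational entries between them, such that $y_n=y'_n$ exactly when $n\le m$, for some integer $m\ge0$.*

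**Proof.** We begin with two observations.

First, apply Lemma 6 successively $n$ times, choosing a rational letter whenever (b) holds. If (a) is used $e$ times, we get a word $w$ of length $n$ with at most $e$ irrational letters and $\operatorname{codim}F_w\le c-e$. If the $n$-th coordinate is constant on $F$, then $e\ge1$.

Second, let $J$ be a point or a closed subinterval of the eventual factor, and put $P^*=P_1\times\cdots\times P_n\times J^{\mathbb N}$. For all large $n$, independently of $J$, the set $F\cap P^*$ has codimension at most $c$ in $P^*$. To see this, represent a nonzero class in $H_i(V,V\setminus A)$, with $i\le c$ and $A\subset F$, by a chain. For large $n$, moving the coordinates beyond $n$ linearly into $J$ keeps the chain in $V$ and its boundary in $V\setminus A$. So the class comes from $P^*$.

Fix such an $n$. Taking $J=\{q\}$ with $q$ rational, the two observations give a point $y\in F$ with at most $c$ irrational entries and $y_j=q$ for $j>n$.

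We now argue by induction on $c$. Take a nondegenerate interval $J$ missing $q$, and a carrier $B\subset F\cap P^*$ of degree at most $c$ in the corresponding $P^*$.

Suppose that, for some $j\le n$, the hyperplane $\{z:z_j=y_j\}$ contains a nonempty open subset of $B$. By Lemma 4(a), its intersection with $F\cap P^*$ has codimension at most $c$. The first observation gives a prefix with at most $e$ irrational letters and a slice of codimension at most $c-e$, where $e\ge1$. This cannot occur if $c=0$. If $c>0$, apply the induction hypothesis to the slice and attach the prefix to both sequences. They have at most $2e+2(c-e)$ irrational entries.

Otherwise, these $n$ hyperplanes are nowhere dense in $B$, and some point of $B$ avoids them all. Shrink the first $n$ factors of $P^*$ to closed neighbourhoods of its coordinates that miss $y_1,\ldots,y_n$ respectively. By Lemma 4(a), $F$ still has codimension at most $c$ in the smaller product. As above, it contains there an eventually constant point $y'$ with at most $c$ irrational entries. This point differs from $y$ at every position. ■

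**Theorem 6.** *Let $g$ have the USP, input space $I$ and $\dim X\le N$. There is a continuous surjection $T\in\mathcal A(1,2N)$ with finitely many affine pieces that $g$ does not causally embed. Every orbit of $T$ other than the fixed point $0$ converges to the fixed point $1$.*

**Proof.** Apply Lemmas 5 and 7 to $h\circ\iota$, with $\iota$ as in (5) and $d=1$. Put $\mathbf u=\iota(y)$ and $\mathbf u'=\iota(y')$. Let $T$ fix $0$ and $1$, send $u_{-1}$ and $u'_{-1}$ to $1$, and send every other term of the two histories to its successor. Interpolate affinely between consecutive points.

Since $y$ and $y'$ are eventually constant, $T(t)=3t$ near $0$. Thus there are finitely many pieces, and their coefficients lie in the field generated by the irrational entries of $y$ and $y'$. Moreover, $T(t)>t$ on $(0,1)$, which gives the assertion about orbits. By (1), the distinct histories $\mathbf u1$ and $\mathbf u'1$ have the same image under $H_2$. ■

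## 8 Conclusions

A driven system can be fixed in advance and still recover the entire past of every algebraic map with a given number of parameters. The least state dimension is $d+k+1$, regardless of degree and entropy, and the same system works for almost every Lipschitz family with $k$ parameters. Some bound on the number of parameters is necessary, even for maps with trivial dynamics.

The results are topological. Our systems are built from Cantor staircases, and we claim no smoothness for them and no quantitative bound on the conditioning of the decoder. Two questions about constants remain open here. For interval maps with $k$ parameters and finitely many affine pieces, we have only placed the least dimension between $(k+1)/2$ and $k+2$. We also do not know whether SI-invertibility requires all $d$ of the extra dimensions used in Section 4.
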